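# SMALL DIVISORS IN HIDDEN BILINEAR GAMES: WHEN DO THE WEIGHTS COME BACK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Natural Hidden Gradient (NHG) flow of Mladenovic et al. (2022) makes the outputs of two competing models follow gradient descent-ascent. In a hidden bilinear game, the outputs therefore oscillate forever. We ask whether the weights do the same, and find that the answer depends on the arithmetic of the singular values of the payoff matrix. If they satisfy Brjuno's condition, as they do for almost every matrix, the weights of every sufficiently lazy analytic model are quasi-periodic and stay near their initialization for all time. This includes wide two-layer networks. For matrices of rank two, the condition is both necessary and sufficient. If instead the shortest integer relation among the singular values has length $r$, the neurons of a network of width $N$ leave their initialization at time $\Theta(N^{r/2})$. Rock-Paper-Scissors has $r=2$. For one game with $r=2$, we identify the limiting motion of the neurons and prove that it drives the tangent kernel towards a singular matrix within $O(N)$ cycles.

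## 1 INTRODUCTION

In a Hidden Convex-Concave (HCC) game, the payoff is convex-concave in the outputs of two models, while the players control only the weights. Mladenovic et al. (2022) remove the effect of the parametrization by preconditioning with a pseudo-inverse. Under their NHG flow, the distance from the outputs to an equilibrium never increases, provided that the Jacobians of the models keep full rank.

Whether the Jacobians do so depends on the weights, which this Lyapunov function does not see. An overparametrized model has many weight vectors with the same outputs, so a closed loop of outputs need not lift to a closed loop of weights. The usual way to confine the weights is to bound the length of the trajectory. In a bilinear game that length is infinite, and for a network of width $N$ the argument stops at time of order $\sqrt N$. We therefore ask: *when the outputs keep coming back, do the weights come back too?*

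**Our contributions.** For almost every payoff matrix they do, at a finite width and for all time (Theorem 1). The Jacobian then stays well conditioned without any regularization. The mechanism is a time-reversal symmetry of the NHG flow, and the obstruction to it is arithmetic. In rank two, we prove that the guarantee holds exactly when the ratio of the singular values is a Brjuno number (Theorem 2). For every resonant matrix, we determine the time scale on which standard two-layer networks drift away (Theorem 3). Finally, we follow this drift beyond the lazy regime in an example, where cycling alone switches off every neuron on one of the data points (Theorem 4).

## 2 RELATED WORK

Vlatakis-Gkaragkounis et al. (2019) prove recurrence of plain gradient descent-ascent in hidden bilinear games where each output has its own parameters. For shared parameters, Mladenovic et al. (2022) assume that the Jacobians have full rank everywhere, and Sakos et al. (2023) obtain rates by assuming uniform bounds on their singular values. The closest work is that of Patel & Vlatakis-Gkaragkounis (2025), who derive such bounds for alternating descent-ascent on wide networks. They use a path-length estimate that requires hidden strong convexity. Lazy training in minimization rests on similar estimates (Chizat et al., 2019; Zhang et al., 2019). Our trajectories have infinite length.

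Drift under pseudo-inverse control is familiar in robotics (Klein & Huang, 1983). Shamir & Yomdin (1988) showed that, locally, all loops lift to loops exactly when a Lie bracket condition holds. We make no such assumption. Control theorists use resonant sinusoids to move along iterated brackets (Murray & Sastry, 1993; Liu, 1997; Gauthier & Kawski, 2014). Formula (8) below and the averaging step in Theorem 4 are of that type. Our task is to show that the resulting drift survives in a given network at large width, and to find where it leads.

Lemma 1 uses the order-doubling method of Brjuno (1971) and the parity argument of reversible KAM theory (Moser, 1967). We prove it in full because its constants must be independent of the number of weights. Theorem 2 is analogous to Yoccoz's (1995) optimality theorem for Siegel's problem. Like Davie's (1994) lower bound, it tracks Fourier coefficients along a continued fraction. We use neither result.

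## 3 PRELIMINARIES

### 3.1 THE NHG FLOW OF A HIDDEN BILINEAR GAME

Let $f(\theta)=(F_\theta(x_i))_{i\in[m]}$ and $g(\phi)=(G_\phi(x'_i))_{i\in[n]}$ be the outputs of the two models on their data.

**Definition 1** (Hidden bilinear game). *For a nonzero $M\in\mathbb R^{m\times n}$, an equilibrium $(f^*,g^*)$ and $\mu\ge0$, the payoff is*
$$\Psi(\theta,\phi)=u^{\mathsf T}Mv+\tfrac\mu2(|u|^2-|v|^2),\qquad u=f(\theta)-f^*,\quad v=g(\phi)-g^*.$$
*We take $\mu=0$ unless stated otherwise, and write $R=|(u(0),v(0))|$.*

Let $J$ be the Jacobian of $f$, and let $K=JJ^{\mathsf T}$ be the tangent kernel. The NHG flow is $\dot\theta=-(J^{\mathsf T}J)^\dagger\nabla_\theta\Psi$, together with the corresponding ascent equation for $\phi$. We omit the factors $1/m$ and $1/n$ in the original metric tensors; for $m=n$ they only change the unit of time. While both Jacobians have full row rank, the flow reads
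$$\dot u=-Mv-\mu u,\qquad \dot v=M^{\mathsf T}u-\mu v,\qquad \dot\theta=J^\dagger(\theta)\,\dot u,\qquad J^\dagger=J^{\mathsf T}K^{-1}.\tag{D1}$$
Each player thus lifts an explicit curve of outputs to its weight space. We state results for $\theta$. They apply to $\phi$ after replacing $M$ by $-M^{\mathsf T}$.

### 3.2 THE FREQUENCIES OF A GAME

The outputs oscillate at the nonzero singular values $\omega=(\omega_1,\dots,\omega_p)$ of $M$, listed with multiplicity.

**Definition 2.** *The resonance order of $M$ is*
$$r=\inf\{|k|_1:\ k\in\mathbb Z^p\setminus\{0\},\ k\cdot\omega=0\}\in\{2,3,\dots,\infty\}.$$
*Let $\gamma(q)=\min\big(\{1\}\cup\{|k\cdot\omega|:\ k\in\mathbb Z^p,\ |k|_1\le q,\ k\cdot\omega\neq0\}\big)$. We call $M$ a Brjuno matrix if $r=\infty$ and*
$$\sum_{j\ge0}2^{-j}\log\frac1{\gamma(2^j)}<\infty.\tag{1}$$

Diophantine vectors satisfy (1), so almost every matrix is Brjuno. For $p=2$, the matrix is Brjuno exactly when $\omega_2/\omega_1$ is a Brjuno number. This means that it is irrational and the denominators $d_l$ of its convergents satisfy $\sum_l d_l^{-1}\log d_{l+1}<\infty$ (Brjuno, 1971).

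**Example 1** (Matching Pennies). *Every matrix of rank one is Brjuno.*

**Example 2** (Symmetric games and GANs). *Every nonzero skew-symmetric matrix has $r=2$. This includes the Rock-Paper-Scissors experiment of Mladenovic et al. (2022). The Wasserstein GAN payoff on $m\ge2$ points, with its constraints omitted, has $M=-I$ and again $r=2$.*

### 3.3 LAZY MODELS

**Definition 3.** *An analytic model is $\varepsilon$-lazy at its initialization $\theta^0$ if, for some norm $\|\cdot\|$ on the complexified weight space:*

- *$J$ has full row rank at the real points of the ball $\|\theta-\theta^0\|<1$;*
- *$J^\dagger$ extends holomorphically to this ball, with $\|J^\dagger(\theta)c\|\le\varepsilon|c|$ for all $c\in\mathbb C^m$.*

**Example 3** (Rescaled models). *Let $h$ be an analytic model of any depth, with full-rank Jacobian at $\theta^0$. The model $\alpha(h-h(\theta^0))$ of Chizat et al. (2019) is $O(1/\alpha)$-lazy.*

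**Example 4** (Two-layer networks). *Let $\sigma$ be real analytic on $\mathbb R$ and*
$$F_\theta(x)=N^{-1/2}\sum_{b=1}^Na_b\,\sigma(w_b\cdot x).$$
*The neurons $\theta_b=(a_b,w_b)$ of both players are initialized independently from the uniform law $\nu$ on $[-1,1]^{1+d}$. We write $\psi_i(a,w)=a\sigma(w\cdot x_i)$, $K_\infty=(\mathbb E_\nu\nabla\psi_i\cdot\nabla\psi_j)_{ij}$ and $\Sigma=(\mathbb E_\nu\psi_i\psi_j)_{ij}$. The data and the game stay fixed as $N\to\infty$.*

**Proposition 1.** *If $K_\infty\succ0$, there are $\rho,B>0$ such that, with probability tending to one, the network is $(B/\sqrt N)$-lazy for the norm $\rho^{-1}\max_b|\theta_b|$. Moreover, $f(\theta^0)$ converges in law to $\mathcal N(0,\Sigma)$.*

## 4 RECURRENCE OF THE WEIGHTS

### 4.1 WARM-UP: A SINGLE FREQUENCY

If $M$ has rank one, then $u(t)=u(0)+\beta(t)e$ for a unit vector $e$ and a periodic function with $|\beta|\le2R$. Hence $\theta(t)$ is obtained by following the single vector field $J^\dagger e$ for time $\beta(t)$. If $2\varepsilon R<1$, the weights move periodically back and forth along an arc.

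With two frequencies, the outputs draw a Lissajous curve. The corresponding vector fields generally do not commute, so the loops of this curve displace the weights. We must decide whether these displacements accumulate.

### 4.2 THE GENERAL CASE

**Theorem 1.** *Let $M$ be a Brjuno matrix. There are $c,C>0$, depending only on $M$, such that for every $\varepsilon$-lazy model with $\varepsilon R\le c$ and every $\mu\ge0$, the solution of (D1) exists for all $t\ge0$ and satisfies*
$$\sup_{t\ge0}\|\theta(t)-\theta^0\|\le C\varepsilon R.\tag{2}$$
*If $\mu=0$, then $\theta(t)$ is quasi-periodic with frequencies $\omega$, so it returns arbitrarily close to $\theta^0$ at arbitrarily large times. If $\mu>0$, then $\theta(t)$ converges to a point with $f(\theta)=f^*$.*

The reflection $v\mapsto-v$ fixes the first player's outputs and, for $\mu=0$, reverses their velocity. In the absence of resonances, this makes the mean drift vanish at every order in $\varepsilon$. Condition (1) allows us to sum all the orders.

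**Corollary 1.** *Fix a Brjuno matrix and two networks as in Example 4, each with $K_\infty\succ0$. With probability tending to one, the following holds simultaneously for all $\mu\ge0$. The NHG flow is global, every neuron stays within $O(R/\sqrt N)$ of its initialization, and $K(\theta(t))\succeq\frac12K_\infty$ for all $t\ge0$.*

### 4.3 THE ARITHMETIC CONDITION IS SHARP

Call $M$ *stable* if there are $c,C>0$ such that, for $\mu=0$, the solution is global and satisfies (2) for every $\varepsilon$-lazy model with $\varepsilon R\le c$.

**Theorem 2.** *A matrix of rank two is stable if and only if the ratio of its nonzero singular values is a Brjuno number. If the ratio is irrational and not Brjuno, then for every $\varepsilon>0$ there is an $\varepsilon$-lazy polynomial model, with $R=\sqrt2$, whose weights leave the ball $\|\theta-\theta^0\|\le\frac12$.*

The weights of this model run the Euclidean algorithm on $\omega_1$ and $\omega_2$. The $l$-th weight has a harmonic whose frequency is the $l$-th remainder, and the Brjuno sum measures how much this harmonic is amplified. The proofs for this section are in §A.2.

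## 5 DRIFT IN RESONANT GAMES

### 5.1 THE ESCAPE TIME

Resonant matrices form a null set, but they include the games of Example 2. For these matrices, ordinary networks already drift.

**Assumption 1.** *The input dimension is $d\ge2$, and $\sigma'$ extends to a meromorphic function on $\mathbb C$ with at least one pole.*

The sigmoid, tanh, softplus and SiLU activations all qualify.

**Theorem 3.** *Let $M$ have resonance order $r<\infty$, and let both players be as in Example 4, under Assumption 1. For almost every choice of inputs and every $\delta>0$, there are $c,C>0$ with the following property. For all large $N$, with probability at least $1-\delta$, the flow exists on $[0,cN^{r/2}]$ and throughout this interval*
$$\frac{ct}{N^{r/2}}-\frac C{\sqrt N}\le\Big(\frac1N\sum_b|\theta_b(t)-\theta_b^0|^2\Big)^{1/2}\le\max_b|\theta_b(t)-\theta^0_b|\le\frac{Ct}{N^{r/2}}+\frac C{\sqrt N}.$$

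Thus the lazy regime lasts for time of order $N$ in Rock-Paper-Scissors, $N^{3/2}$ for $M=\operatorname{diag}(1,2)$, and $N^{5/2}$ for $M=\operatorname{diag}(2,3)$. For $M=\operatorname{diag}(1,\sqrt2)$ it lasts forever. The main step is to rule out cancellation in a drift term with $r$ derivatives. We continue this term to complex weights and isolate its highest-order pole.

It follows that nonresonance alone is not enough for Corollary 1, since the resonant matrices form a meagre set.

**Corollary 2.** *Let $m,n\ge2$ and $\delta_N\to0$. Under Assumption 1, for almost every choice of inputs, there is a dense $G_\delta$ set of matrices for which*
$$\limsup_{N\to\infty}\ \mathbb P(\text{some neuron moves by more than }\delta_N)=1.$$

### 5.2 WHERE THE NEURONS GO

Take $M=I_2$ and $\sigma(y)=1/(1+e^{-y})$, and let each player's inputs be the standard basis of $\mathbb R^2$. The outputs have period $2\pi$ and sweep out area at the constant rate $A=\frac12(u_1\dot u_2-u_2\dot u_1)$. Label the two coordinates so that $A\ge0$.

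Let $\Gamma_s$ be the flow of the following system for one neuron $(a,w_1,w_2)$:
$$a'=0,\qquad w_1'=-\sigma'(w_1)\sigma(w_2),\qquad w_2'=\sigma(w_1)\sigma'(w_2).\tag{D2}$$
Define $\bar K_{ij}(s)=\mathbb E_\nu[(\nabla\psi_i\cdot\nabla\psi_j)\circ\Gamma_s]$ and $\tau(s)=\int_0^s\det\bar K$.

**Theorem 4.** *For every $S<\infty$, with probability tending to one the flow exists up to time $N\tau(S)/A$, and*
$$\sup_{0\le s\le S}\ \max_b\big|\theta_b(N\tau(s)/A)-\Gamma_s(\theta_b^0)\big|\to0\quad\text{in probability}.$$
*Moreover, $\tau^*:=\tau(\infty)$ is finite. For every $\delta>0$, with probability tending to one, there is a time $t<N\tau^*/A$ at which $\sigma(w_b\cdot x_1)\le\delta$ for all neurons $b$ and $\lambda_{\min}(K)\le2\delta^2$.*

In this game, increasing the width postpones the loss of conditioning but does not prevent it. The Lyapunov function of Mladenovic et al. (2022) is constant the whole time. The proofs for this section are in §A.3.

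## 6 DISCUSSION

The NHG flow gives all hidden bilinear games the same qualitative behavior in output space. In weight space, arbitrarily close games can produce either permanent recurrence or a drift of order one. Symmetric games have the shortest escape time, so they are atypical benchmarks for the long-run stability of the method.

Our results concern continuous time, exact pseudo-inverses and analytic models. The necessity of Brjuno's condition is proved only in rank two, using models whose dimension grows as $\varepsilon\to0$. The GELU activation is covered by Corollary 1, but not by the lower bound of Theorem 3. We leave open the corresponding question for the Fisher geometry, where the reflection used here is generally unavailable.

## A OMITTED PROOFS

### A.1 OMITTED PROOFS OF SECTION 3

*Proof of Proposition 1.* The functions $\psi_i$ extend holomorphically, with bounded first and second derivatives, to a complex neighborhood of the cube. With the dot product extended bilinearly,
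$$K_{ij}(\theta)=\frac1N\sum_b\nabla\psi_i(\theta_b)\cdot\nabla\psi_j(\theta_b),\qquad (J^\dagger c)_b=N^{-1/2}\sum_i(K^{-1}c)_i\nabla\psi_i(\theta_b).\tag{3}$$
Thus $K$ is holomorphic and Lipschitz for the norm $\max_b|\theta_b|$, uniformly in $N$. Also $K(\theta^0)\to K_\infty$ in probability. Hence, with probability tending to one, $K^{-1}$ is uniformly bounded on a ball of fixed radius $\rho$, and (3) gives the first claim. The second is the central limit theorem, since $\mathbb E_\nu\psi_i=0$. $\square$

### A.2 OMITTED PROOFS OF SECTION 4

Take a singular value decomposition $M=\sum_{j=1}^p\omega_je_je_j'^{\mathsf T}$, and put $\zeta_j=\frac12(e_j\cdot u+\mathrm i\,e'_j\cdot v)$. Extend the indices to $\Lambda=\{\pm1,\dots,\pm p\}$ by $\omega_{-j}=-\omega_j$, $e_{-j}=e_j$ and $\zeta_{-j}=\bar\zeta_j$. Set
$$z=\varepsilon\zeta,\qquad\eta=\varepsilon R,\qquad X_\ell=\varepsilon^{-1}J^\dagger e_\ell .$$
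Then (D1) becomes
$$\dot z_\ell=(\mathrm i\omega_\ell-\mu)z_\ell,\qquad\dot\theta=P(z,\theta)-\mu J^\dagger u,\qquad P(z,\theta)=\sum_{\ell\in\Lambda}\mathrm i\omega_\ell z_\ell X_\ell(\theta).\tag{4}$$

We now treat the $z_\ell$ as independent complex variables, with $|z|=\max_\ell|z_\ell|$. Write $\Delta_s=\{|z|<s\}$, $\mathbb B_\rho=\{\|\theta-\theta^0\|<\rho\}$ and $\mathcal D=\sum_\ell\mathrm i\omega_\ell z_\ell\partial_{z_\ell}$.

For $\alpha\in\mathbb N^\Lambda$, let $k(\alpha)_j=\alpha_j-\alpha_{-j}$, so that $\alpha\cdot\omega=k(\alpha)\cdot\omega$. Call $\alpha$ *resonant* if this number is zero. *Even* and *odd* refer to the involution that exchanges $z_\ell$ and $z_{-\ell}$ for all $\ell$. The field $P$ is odd. An odd series has no monomial with $k(\alpha)=0$, and therefore has no resonant monomial of degree less than $r$.

**Lemma 1.** *Suppose that $M$ is Brjuno or that $r<\infty$. There are $s>0$, depending only on $\omega$, and holomorphic maps $\Phi,Q$ on $\Delta_s\times\mathbb B_{1/2}$ with $\Phi(0,\xi)=\xi$, $\|\Phi-\xi\|\le\frac18$, $\|Q\|\le1$ and*
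$$\mathcal D\Phi+D_\xi\Phi\,Q=P(z,\Phi).\tag{5}$$
*If $M$ is Brjuno, then $Q=0$. If $r<\infty$, then $Q$ is odd, $Q=O(|z|^r)$, and its terms of degree $r$ are resonant.*

*Proof.* We construct odd holomorphic fields $P_j$ on $\Delta_{s_j}\times\mathbb B_{\rho_j}$ with $\|P_j\|\le1$. Start with $P_0=P$, $\rho_0=1$ and $s_0=1/\sum_\ell|\omega_\ell|$.

Suppose that $P_j=\sum_\alpha P_{j,\alpha}(\xi)z^\alpha=O(|z|^q)$, where $q=2^j$. Put
$$U_j=\sum_{q\le|\alpha|<2q,\ \alpha\cdot\omega\ne0}\frac{P_{j,\alpha}(\xi)z^\alpha}{\mathrm i\,\alpha\cdot\omega}.$$
This sum is even and has at most $(2q)^{2p}$ terms. Let $\delta_j=2^{-j-2}$, and define $\lambda_j\in(0,1)$ by
$$(2q)^{2p}\lambda_j^{\,q}=\delta_j\gamma(2q)/4 .$$
Set $s_{j+1}=\lambda_js_j$ and $\rho_{j+1}=\rho_j-\delta_j>\frac12$.

Cauchy's inequalities give $\|P_{j,\alpha}\|\le s_j^{-|\alpha|}$. Together with Schwarz's lemma, they show that on $\Delta_{s_{j+1}}\times\mathbb B_{\rho_j}$,
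$$\|U_j\|\le\delta_j/4,\qquad\|\mathcal DU_j\|\le1/4,\qquad\|P_j\|\le\lambda_j^{\,q}\le1/4.$$
Hence $\|D_\xi U_j\|\le\frac14$ on $\Delta_{s_{j+1}}\times\mathbb B_{\rho_{j+1}}$. On this set, define
$$P_{j+1}=(I+D_\xi U_j)^{-1}\big[P_j(z,\xi+U_j)-\mathcal DU_j\big].$$
This field is odd, has norm at most $1$, and equals $P_j-\mathcal DU_j+O(|z|^{2q})$. Its terms of degree less than $2q$ are therefore resonant. If $2q\le r$, there are no such terms, and the induction continues.

Let $\Phi_0=\xi$ and $\Phi_{j+1}(z,\xi)=\Phi_j(z,\xi+U_j(z,\xi))$. The chain rule gives $\mathcal D\Phi_j+D_\xi\Phi_jP_j=P(z,\Phi_j)$, and $\|\Phi_j-\xi\|\le\sum_i\delta_i/4=\frac18$.

If $r<\infty$, stop after the step with $q\le r<2q$, and take $\Phi=\Phi_{j+1}$ and $Q=P_{j+1}$.

If $M$ is Brjuno, then (1) gives $\sum_j\log(1/\lambda_j)<\infty$, so $s=\lim s_j>0$. By Schwarz's lemma, $P_j\to0$ locally uniformly on $\Delta_s\times\mathbb B_{1/2}$. By Montel's theorem, a subsequence of $\Phi_j$ converges locally uniformly. Its limit satisfies (5) with $Q=0$. $\square$

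We next rewrite the flow in the variable $\xi$, in either case of Lemma 1. All constants depend only on $M$. On $\Delta_{s/2}\times\mathbb B_{1/4}$, the Schwarz and Cauchy estimates give
$$\|\Phi-\xi\|+\|D_\xi\Phi-I\|+\Big\|\sum_\ell z_\ell\partial_{z_\ell}\Phi\Big\|\le C|z|.$$
Also $|z(t)|\le\eta e^{-\mu t}$ and $|u(t)|\le Re^{-\mu t}$. For small $\eta$, the map $\xi\mapsto\theta^0+\xi-\Phi(z(0),\xi)$ is a contraction of $\overline{\mathbb B}_{1/8}$. Its fixed point $\xi^0$ satisfies $\Phi(z(0),\xi^0)=\theta^0$ and $\|\xi^0-\theta^0\|\le C\eta$.

Starting from $\xi^0$, let $\xi$ solve
$$\dot\xi=Q(z,\xi)+\mu(D_\xi\Phi)^{-1}\Big[\sum_\ell z_\ell\partial_{z_\ell}\Phi-J^\dagger(\Phi)u\Big].\tag{6}$$
While $\xi\in\mathbb B_{1/4}$, equation (5) shows that $\Phi(z(t),\xi(t))$ solves (4). By uniqueness it equals the real solution $\theta(t)$. The second term in (6) has norm at most $C\mu\eta e^{-\mu t}$.

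*Proof of Theorem 1.* Here $Q=0$, so the curve $\xi$ has length at most $C\eta$. For small $\eta$, it stays in $\mathbb B_{1/8}$. This gives global existence and (2).

If $\mu=0$, then $\xi$ is constant, and $\theta(t)=\Phi\big((e^{\mathrm i\omega_\ell t}z_\ell(0))_\ell,\xi^0\big)$ is quasi-periodic. If $\mu>0$, then $\xi$ converges while $z\to0$ and $u\to0$. $\square$

*Proof of Corollary 1.* By Proposition 1, $R$ is bounded in probability, so $\varepsilon R\to0$ in probability. Apply Theorem 1 to each player. The bound on $K$ follows from its Lipschitz continuity and $K(\theta^0)\to K_\infty$. $\square$

*Proof of Theorem 2.* A Brjuno ratio gives stability by Theorem 1. A rational ratio gives instability by Proposition 1 and Theorem 3, whose proof does not use the present theorem. Assume therefore that $\omega_1>\omega_2$ and that their ratio is irrational and not Brjuno.

*Step 1: the Euclidean algorithm.* Set $\beta_{-1}=\omega_1$, $\beta_0=\omega_2$, $k_{-1}=(1,0)$ and $k_0=(0,-1)$. For $l\ge1$, let
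$$a_l=\lfloor\beta_{l-2}/\beta_{l-1}\rfloor,\qquad\beta_l=\beta_{l-2}-a_l\beta_{l-1},\qquad k_l=a_lk_{l-1}+k_{l-2}.$$
Then $k_l\cdot\omega=(-1)^{l+1}\beta_l$. The numbers $q_l=|k_l|_1$ satisfy $q_l=a_lq_{l-1}+q_{l-2}\le2a_lq_{l-1}$. They are within a factor of two of the denominators of the convergents of $\omega_2/\omega_1$. They grow at least exponentially, so $\sum_lq_l^{-1}\log(2q_l)<\infty$. Failure of Brjuno's condition therefore gives
$$\sum_{l\ge1}\frac{\log a_{l+1}}{q_l}=\infty.\tag{7}$$

*Step 2: a cascade.* Let $\epsilon=\varepsilon/2$, and define
$$y_{-1}=\epsilon(\cos\omega_1t-1),\qquad y_0=\epsilon(\cos\omega_2t-1),\qquad\dot y_l=y_{l-1}^{a_l}\,\dot y_{l-2},\quad y_l(0)=0.$$
By induction, $y_l$ is an even trigonometric polynomial with frequencies $k\cdot\omega$, where $k$ lies in the centered coordinate rectangle with corner $k_l$. Indeed, the expression for $\dot y_l$ is odd in $t$, so it has no constant term.

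The corner $k_l$ can arise only from the corresponding corners of the factors. Hence the modulus $c_l$ of the coefficient of $e^{\mathrm ik_l\cdot\omega t}$ in $y_l$ satisfies
$$c_l=c_{l-1}^{a_l}c_{l-2}\,\beta_{l-2}/\beta_l,\qquad c_{-1}=c_0=\epsilon/2.$$
Write $\log c_l=q_l\log(\epsilon/2)+L_l$. Then $L_{-1}=L_0=0$. Since $\beta_{l-2}/\beta_l\ge a_{l+1}$,
$$L_l\ge a_lL_{l-1}+L_{l-2}+\log a_{l+1}.$$
In this linear recursion, a unit source at index $j$ contributes $1$ at index $j$ and $a_{j+1}$ at index $j+1$. By comparison with the recursion for $q_l$, it contributes at least $q_l/(2q_j)$ at every $l\ge j$. Thus
$$\frac{L_l}{q_l}\ge\frac12\sum_{j=1}^l\frac{\log a_{j+1}}{q_j}\longrightarrow\infty$$
by (7). Choose $D$ with $c_D>1$. A Fourier coefficient is bounded by the supremum of the function, so $|y_D(T)|>1$ for some $T>0$.

*Step 3: realization by a pseudo-inverse.* Let $j(l)=1$ for odd $l$ and $j(l)=2$ for even $l$. Define monomials $\pi_{-1}=\pi_0=1$ and $\pi_l=y_{l-1}^{a_l}\pi_{l-2}$. With $u_j=\cos\omega_jt$, the cascade reads $\dot y_l=\epsilon\,\pi_l(y)\,\dot u_{j(l)}$.

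For small $\kappa>0$, set $\kappa_l=\kappa^{\max(l,0)}$. Take weights $\theta_l=\sqrt{\kappa_l}\,y_l$ for $-1\le l\le D$, initialized at zero, with norm $\max_l|y_l|$. In the output basis $e_1,e_2$, define
$$f_j=\epsilon^{-1}\sum_{l:\,j(l)=j}\kappa_l\,y_l\,\pi_l(y).$$
If $m>2$, complete the basis orthonormally. Let each remaining output be $\epsilon^{-1}$ times a separate weight, and include these weights in the maximum norm.

The monomial $\pi_l$ involves only variables of smaller index. Hence, uniformly on the complex unit ball as $\kappa\to0$,
$$\frac{\epsilon}{\kappa_l}\frac{\partial f_j}{\partial y_l}=\mathbb 1_{j=j(l)}\,\pi_l+O(\kappa),\qquad\epsilon^2K=I+O(\kappa).$$
The Euclidean gradient $\nabla_\theta f_j$, written as a velocity in the coordinates $y$, has components $\kappa_l^{-1}\partial f_j/\partial y_l$. So the $y_l$-component of $J^\dagger e_j$ is $\epsilon(\mathbb 1_{j=j(l)}\pi_l+O(\kappa))$. In particular, the model is $\varepsilon$-lazy for small $\kappa$.

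Take a linear opponent, and choose the equilibrium so that $u(0)=e_1+e_2$ and $v(0)=0$. Then $R=\sqrt2$ and $u_j=\cos\omega_jt$. As $\kappa\to0$, the equation for the weights converges to the cascade. By continuous dependence, for small $\kappa$ the weights leave the ball of radius $\frac12$ before time $T$. $\square$

### A.3 OMITTED PROOFS OF SECTION 5

Let $r<\infty$, and let $\mathcal A$ be the nonempty set of resonant $\alpha$ with $|\alpha|=r$ and $k(\alpha)\ne0$. By minimality of $r$, such an $\alpha$ never contains both letters $\ell$ and $-\ell$, and every $\alpha'\le\alpha$ other than $0$ and $\alpha$ is nonresonant.

We regard vector fields as differential operators. For $\alpha\in\mathcal A$, define
$$\Pi_\alpha(X)=\mathrm i\sum_{(\ell_1,\dots,\ell_r)}\frac{\omega_{\ell_1}\cdots\omega_{\ell_r}}{\prod_{t=1}^{r-1}(\omega_{\ell_1}+\dots+\omega_{\ell_t})}\,X_{\ell_1}\cdots X_{\ell_r}.\tag{8}$$
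The sum is over all words containing each letter $\ell$ exactly $\alpha_\ell$ times. Below, $\mathbf 1_\ell$ denotes a standard basis vector.

**Lemma 2.** *For $\alpha\in\mathcal A$, the coefficient $Q_\alpha$ of $z^\alpha$ in $Q$ equals $\Pi_\alpha(X)$. If $\eta$ and $\eta^rt$ are at most a small constant, the solution exists up to time $t$ and*
$$\theta(t)=\theta^0+t\sum_{\alpha\in\mathcal A}z(0)^\alpha Q_\alpha(\theta^0)+O\big(\eta+(\eta^rt)^2\big).\tag{9}$$
*The constants depend only on $M$.*

*Proof.* For a holomorphic function $h$, let $T_\alpha h$ be the coefficient of $z^\alpha$ in $h\circ\Phi$. Then $T_0h=h$. For $|\alpha|\le r$, equation (5) gives
$$\mathrm i(\alpha\cdot\omega)T_\alpha h+Q_\alpha h=\sum_{\ell:\,\alpha_\ell>0}\mathrm i\omega_\ell\,T_{\alpha-\mathbf 1_\ell}(X_\ell h),$$
where $Q_\alpha=0$ for $|\alpha|<r$. Solving recursively over the proper sub-indices of $\alpha\in\mathcal A$ gives (8).

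Resonant monomials are constant along $z(t)$. Hence (6) reads
$$\dot\xi=\sum_{\alpha\in\mathcal A}z(0)^\alpha Q_\alpha(\xi)+O(\eta^{r+1}).$$
By Cauchy's inequalities, the sum has norm and Lipschitz constant $O(\eta^r)$ on $\mathbb B_{1/4}$. Thus $\xi(t)-\theta^0=O(\eta+\eta^rt)$. Integrating once more and using $\theta-\xi=O(\eta)$ gives (9). $\square$

On the space of one neuron, let
$$Y_i=\nabla\psi_i=\sigma(w\cdot x_i)\,\partial_a+aW_i,\qquad W_i=\sigma'(w\cdot x_i)\,x_i\cdot\nabla_w.$$
Let $\mathcal E_s$ be the complex span of the vector-valued functions $Y_{i_1}\cdots Y_{i_t}w$ with $1\le t\le s$. For a constant matrix $K\succ0$, put $V^K_\ell=\sum_i(K^{-1}e_\ell)_iY_i$.

**Lemma 3.** *Under Assumption 1, $K_\infty\succ0$ and $\Sigma\succ0$ whenever the inputs are nonzero and pairwise nonparallel. For almost every choice of inputs, $\Pi_\alpha(V^{K_\infty})w\notin\mathcal E_{r-1}$ for all $\alpha\in\mathcal A$.*

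*Proof.* For nonparallel inputs, the functions $\sigma'(w\cdot x_i)$ have poles along complex hyperplanes with different normals, so they are linearly independent. By analytic continuation, the $\nabla\psi_i$ are linearly independent on the cube, and hence so are the $\psi_i$. This proves the first claim.

*Step 1: generic inputs.* Fix a nonzero $c\in\mathbb R^m$. We claim that $(K_\infty^{-1}c)_1\ne0$ for almost all inputs. Otherwise, the real-analytic function $(\operatorname{adj}(K_\infty)c)_1$ of the inputs vanishes identically.

Take $x_1=x_i$, with $x_2,\dots,x_m$ nonzero and pairwise nonparallel. The kernel of $K_\infty$ is then spanned by $\mathbf 1_1-\mathbf 1_i$. Its adjugate is a nonzero multiple of $(\mathbf 1_1-\mathbf 1_i)(\mathbf 1_1-\mathbf 1_i)^{\mathsf T}$, so $c_1=c_i$. Thus all entries of $c$ are equal. Permuting the inputs now shows that every entry of $\operatorname{adj}(K_\infty)c$ vanishes identically, which contradicts the first claim.

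We may therefore assume that each vector $\lambda_\ell=K_\infty^{-1}e_\ell$ has a nonzero first entry $\varsigma_\ell$. We also assume that the inputs are pairwise nonparallel and that $x_1\cdot x_i\ne0$ for all $i$.

Fix a pole $\vartheta\neq0$ of $\sigma'$, of order $\kappa\ge1$. For $i\ne1$, let $\hat w_i\in\operatorname{span}(x_1,x_i)$ satisfy $\hat w_i\cdot x_1=\hat w_i\cdot x_i=1$. We assume finally that $\vartheta\,\hat w_i\cdot x_{i'}$ is not a pole of $\sigma'$ for $i'\notin\{1,i\}$. Given $x_1$ and $x_i$, this excludes only countably many hyperplanes for $x_{i'}$.

*Step 2: a nonzero word.* The function $Y_{i_1}\cdots Y_{i_t}w$ is a polynomial in $a$ of degree at most $t$, and its coefficient of $a^t$ is $W_{i_1}\cdots W_{i_t}w$. It therefore suffices to show that $\mathcal Pw\not\equiv0$, where
$$\mathcal P=\Pi_\alpha\Big(\big(\textstyle\sum_i\lambda_{\ell,i}W_i\big)_\ell\Big).$$
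Expand $\mathcal P$ into words in the $W_i$, and let $\chi_i$ be the coefficient of $W_1^{r-1}W_i$. We use the classical identity
$$\sum_{\pi\in S_n}\prod_{t=1}^n\frac1{y_{\pi(1)}+\dots+y_{\pi(t)}}=\frac1{y_1\cdots y_n},$$
which follows by induction after fixing $\pi(n)$. Grouping the words of (8) by their last letter gives
$$\chi=\mathrm i\,\frac{\varsigma^\alpha}{\alpha!}\sum_\ell\frac{\alpha_\ell\,\omega_\ell}{\varsigma_\ell}\,\lambda_\ell .$$
The vectors $\lambda_\ell$ with $\alpha_\ell>0$ are linearly independent, so $\chi\ne0$. Since $\alpha\cdot\omega=0$, we have $\chi_1=0$. Hence $\chi_{i^*}\ne0$ for some $i^*\ne1$.

*Step 3: the highest pole.* Choose $y\perp x_1$ with $y\cdot x_{i^*}\ne0$. We study the meromorphic function $\mathcal P(y\cdot w)$ near a generic point of the hyperplane $H=\{w\in\mathbb C^d:w\cdot x_1=\vartheta\}$.

Words ending in $W_1$ annihilate $y\cdot w$. Near this point, each $W_i$ with $i\ne1$ is holomorphic and raises the order of a pole along $H$ by at most $1$. The field $W_1$ raises the order by at most $\kappa$ on its first application, and by at most $\kappa+1$ afterwards. Words with at most $r-2$ letters $W_1$ therefore produce poles of order at most $(r-2)(\kappa+1)$.

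The remaining words contribute $W_1^{r-1}h$, where $h=\sum_{i\ne1}\chi_i(y\cdot x_i)\sigma'(w\cdot x_i)$. This function has a pole of order at most $(r-2)(\kappa+1)+\kappa$. Its coefficient at that order is a nonzero constant times
$$(x_1\cdot\nabla h)\big|_H=\sum_{i\ne1}\chi_i\,(y\cdot x_i)(x_1\cdot x_i)\,\sigma''(w\cdot x_i)\big|_H .$$
At the point $\vartheta\hat w_{i^*}\in H$, the term $i^*$ has a pole and every other term is holomorphic. So this coefficient is not identically zero, and $\mathcal Pw\not\equiv0$. $\square$

*Proof of Theorem 3.* Work on the event that Proposition 1 applies to both players and $R\le R_0$. For large $R_0$ and $N$, it has probability at least $1-\delta/2$. On this event $\eta=O(N^{-1/2})$, and Lemma 2 gives existence and the upper bound.

Let $\mathbf Y_i$ be the field on weight space that acts as $Y_i$ on every neuron. By (3),
$$\varepsilon X_\ell=N^{-1/2}\sum_i(K(\theta)^{-1}e_\ell)_i\,\mathbf Y_i.$$
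Apply (8) to the coordinate function $w_b$, and expand by Leibniz's rule. Any term in which a derivative falls on $K^{-1}$ is a scalar independent of $b$, times a shorter word applied to $w_b$. So the $w_b$-component of the sum in (9) equals $N^{-r/2}Z(\theta_b^0)$, where
$$Z\in\sum_{\alpha\in\mathcal A}\zeta(0)^\alpha\,\Pi_\alpha\big(V^{K(\theta^0)}\big)w+\mathcal E_{r-1}.$$
The random function $Z$ is the same for all $b$.

The space $\mathcal E_r$ is finite-dimensional and consists of analytic functions, so $L^2(\nu)$ induces a norm on it. Let $\mathrm{dist}(\zeta,K)$ be the distance in this norm from $\sum_\alpha\zeta^\alpha\Pi_\alpha(V^K)w$ to $\mathcal E_{r-1}$. This function is continuous. By Lemma 3, $\mathrm{dist}(\cdot,K_\infty)^2$ is a nonzero polynomial in the real and imaginary parts of $\zeta_1,\dots,\zeta_p$.

By Proposition 1 and Lemma 3, $(\zeta_1(0),\dots,\zeta_p(0))$ converges in law to a nondegenerate Gaussian. Also $K(\theta^0)\to K_\infty$ in probability. Hence $\mathrm{dist}(\zeta(0),K(\theta^0))$ converges in law to an almost surely positive variable. For some $c_0>0$ and all large $N$, we thus have $\|Z\|_{L^2(\nu)}\ge c_0$ outside an event of probability $\delta/4$.

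Finally, apply the law of large numbers to the Gram matrix of a basis of $\mathcal E_r$. With probability tending to one,
$$\frac1N\sum_b|\tilde Z(\theta_b^0)|^2\ge\frac14\|\tilde Z\|^2_{L^2(\nu)}\quad\text{simultaneously for all }\tilde Z\in\mathcal E_r.$$
By (9), the root-mean-square displacement is then at least
$$\tfrac12c_0\,tN^{-r/2}-CN^{-1/2}-C(tN^{-r/2})^2.$$
For $t\le cN^{r/2}$ with $c$ small, the last term is absorbed into the first. $\square$

*Proof of Corollary 2.* Matrices with $r<\infty$ are dense, since all singular values can be perturbed to positive rationals. Choose a countable dense set of them, and inputs for which Theorem 3 holds on this whole set.

Let $p_N(M)$ be the probability in the statement. For a fixed initialization, the event is an open condition on $M$. By Fatou's lemma, $p_N$ is lower semicontinuous. For each $n_0$, the set $\bigcup_{N\ge n_0}\{p_N>1-1/n_0\}$ is therefore open, and by Theorem 3 it contains the chosen dense set. Intersect over $n_0$. $\square$

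*Proof of Theorem 4.* We have $A=\frac12(u_2v_1-u_1v_2)$, and $(u(0),v(0))$ converges in law to a nondegenerate Gaussian. It therefore suffices to work on the event $\{R\le R_0,\ A\ge1/R_0\}$ for an arbitrary fixed $R_0$. The laws of large numbers below hold for both labelings of the coordinates. The second player sweeps out area at the same rate, so the same argument applies to it.

*Step 1: the limiting curve.* Put $\mathbf X_j=\sum_i(K^{-1})_{ij}\mathbf Y_i$, so that
$$\dot\theta=N^{-1/2}(\dot u_1\mathbf X_1+\dot u_2\mathbf X_2).$$
Here $Y_i=\sigma(w_i)\partial_a+a\sigma'(w_i)\partial_{w_i}$, and a direct computation shows that $[Y_1,Y_2]$ is the vector field of (D2).

Let $\Theta(s)=(\Gamma_s(\theta^0_b))_b$. The functions being averaged below are bounded and uniformly Lipschitz in $s\in[0,S]$. The law of large numbers thus gives, uniformly on this interval and in probability,
$$K(\Theta(s))\to\bar K(s),\qquad(\mathbf Y_lK_{ij})(\Theta(s))\to0.$$
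For the second limit, note that $Y_l(\nabla\psi_i\cdot\nabla\psi_j)$ is odd in $a$, while $\Gamma_s$ commutes with $a\mapsto-a$.

We have $\bar K(s)\succeq\operatorname{diag}\big(\mathbb E_\nu[(a\sigma'(w_i))^2\circ\Gamma_s]\big)\succ0$. Consequently, in a tube of fixed radius around $\Theta$ for the norm $\max_b|\theta_b|$, the fields $\mathbf X_j$ and their first two derivatives are bounded independently of $N$.

The bracket $[\mathbf X_1,\mathbf X_2]$ equals $(\det K)^{-1}[\mathbf Y_1,\mathbf Y_2]$, plus terms containing a factor $\mathbf Y_lK_{ij}$. After reparametrizing by $\tau$, we obtain uniformly
$$\frac{d\Theta}{d\tau}=[\mathbf X_1,\mathbf X_2](\Theta)+o(1).$$

*Step 2: comparison.* Over one period, $\oint du_j=0$ and $\oint u_1\,du_2=-\oint u_2\,du_1=2\pi A$. Two Picard iterations show that, in a slightly smaller tube, the period map is
$$\theta\mapsto\theta+h\,[\mathbf X_1,\mathbf X_2](\theta)+O(N^{-3/2}),\qquad h=2\pi A/N.$$
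Let $E_k$ be the distance between $\theta(2\pi k)$ and the point of $\Theta$ with $\tau=kh$. Then $E_0=0$ and $E_{k+1}\le(1+Ch)E_k+o(h)$. The discrete Grönwall inequality gives $E_k=o(1)$ uniformly for $kh\le\tau(S)$, so the trajectory stays in the tube. Within each period it moves by $O(N^{-1/2})$. This proves the convergence.

*Step 3: collapse.* Along (D2), $w_1$ decreases and $w_2$ increases. Starting in the cube, both $\sigma(w_2)$ and $1-\sigma(w_1)$ therefore stay at least $\sigma(-1)$. The activation $y=\sigma(w_1)$ satisfies
$$y'=-\sigma(w_2)\,y^2(1-y)^2\le-c\,y^2,\qquad c=\sigma(-1)^3.$$
Hence $y(s)\le1/(1+cs)$, uniformly over the cube.

Since $|a|\le1$ and $\sigma'\le\sigma$, we get $\bar K_{11}\le2(1+cs)^{-2}$ and $\bar K_{22}\le2$. Therefore $\det\bar K\le4(1+cs)^{-2}$ and $\tau^*\le4/c$.

Given $\delta$, choose $S$ with $1/(1+cS)<\delta/2$. By Step 2, with probability tending to one, at time $N\tau(S)/A$ all activations on $x_1$ are at most $\delta$, and $\lambda_{\min}(K)\le K_{11}\le2\delta^2$. $\square$
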